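\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\title{On the price of interaction in stochastic mirror descent:\\ sharp bounds and extremal examples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With a fixed step size, stochastic mirror descent settles at a positive loss. One remedy is to run $N$ replicas and let them attract each other. We ask whether this can be worse than running the replicas independently on the same convex objective, and by how much. Losses are measured as fractions of the classical worst-case noise floor of a single run, and networks are symmetric. For the Euclidean mirror map we prove that interaction adds at most $1/3$. For mean-field interaction the best dimension-free constant is exactly $(\sqrt N-1)/(3\sqrt N+1)$, and no connected network has a smaller one. On every connected network there are smooth convex objectives whose loss is exponentially small in the dimension without interaction and at least $1/100$ with it. For the entropic mirror map and Lipschitz convex objectives the best constant is $1$ on every connected network. There the time average of one run can converge to the exact minimizer, while that of every interacting particle converges to a point with disjoint support. The examples depend on the network and on the noise level. The Euclidean upper bounds follow from two inequalities for optimal transport maps.
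\end{abstract}

\section{Introduction}

When gradients are noisy and the step size is fixed, a first-order method keeps fluctuating around the minimizer. If several processors are available, each can run its own copy of the method, called a particle. The particles can then be left alone, or they can be pulled towards each other. Borovykh, Kantas, Parpas and Pavliotis \cite{BKPP} asked which choice is better, and gave bounds and experiments in favour of interaction.

The problem is to minimize a convex function $f$ over a closed convex set $\mathcal X\subset\R^d$, and the dynamics of \cite{BKPP} is
\begin{equation}\label{eq:ismd}
dz^i_t=-\nabla f(x^i_t)\,dt+\sum_{j=1}^NA_{ij}(z^j_t-z^i_t)\,dt+\sigma\,dB^i_t,\qquad x^i_t=\nabla\Phi^*(z^i_t),\qquad i=1,\dots,N.
\end{equation}
Here $\Phi^*$ is the conjugate of the mirror map and the $B^i$ are independent Brownian motions. We call \eqref{eq:ismd} interacting stochastic mirror descent (ISMD). For $A=0$ it consists of independent runs of stochastic mirror descent (SMD). The long-run loss of SMD is at most $\frac{\sigma^2}{2}\|\Delta\Phi^*\|_\infty$. Taking this floor as the unit, we put
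\begin{equation}\label{eq:R}
R(f,A)=\frac{2}{\sigma^2\|\Delta\Phi^*\|_\infty}\,\limsup_{T\to\infty}\frac1{NT}\sum_{i=1}^N\int_0^T\big(f(x^i_t)-\min f\big)\,dt .
\end{equation}
The bounds of \cite{BKPP} replace the value $1$ by $1/N$ plus a term that measures disagreement between the particles. It is natural to hope that they can be upgraded to a comparison on each objective, such as $R(f,A)\le R(f,0)$. In the Euclidean case this does hold for quadratic $f$.

The aim of this paper is to find the best comparison that is true. We call $\sup_f\,[R(f,A)-R(f,0)]$, taken over convex objectives in all dimensions, the \emph{price of interaction}. We show that it is positive on every connected symmetric network, and we determine it in the Euclidean mean-field case and in the entropic case.

\subsection{Related Literature}

Variance reduction by coupling copies of continuous-time SMD goes back to \cite{RB}, and the noise floor of one run is studied in \cite{RB,MS}. The closest work is \cite{BKPP}, which treats general convex objectives. For decentralized stochastic gradient descent, \cite{VHJ} quantifies the gain from the whole spectrum of the network. The work \cite{VMD} expands the stationary bias and variance in the step size, for smooth strongly convex objectives. For local stochastic gradient descent, \cite{ZSMR} asks when frequent averaging beats a single final average, and \cite{Wood} shows that the method can be worse than minibatching. These are worst-case rates, expansions, or comparisons on particular models. We are not aware of an earlier sharp comparison between interacting and independent particles that is valid for each convex objective.

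It is known that coupled replicas favour wide regions of the objective \cite{Bald,BS,Zhu}, and this is usually regarded as a benefit in non-convex problems. Our Euclidean examples use the same mechanism. The Gaussian central variable in Section \ref{sec:mf} is also borrowed from the replica literature \cite{Bald}. Our entropic example compares the growth rates of competing groups of coordinates, as is customary for stochastic replicator dynamics \cite{HI}. The upper bounds rely on two results of Kolesnikov \cite{K1,K2}, recalled in Section \ref{sec:ot}. They also use conditioning on a Gaussian observation, the basic step of stochastic localization \cite{Eldan}.

\subsection{Contributions and Organization}

Define
\[
c_N=\frac{\sqrt N-1}{3\sqrt N+1},\qquad
\psi(\rho)=\begin{cases}\rho+\frac13,&0\le\rho\le\frac13,\\[2pt] \frac12\big(\rho+\sqrt{4\rho-3\rho^2}\,\big),&\frac13\le\rho\le1.\end{cases}
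\]
The matrix $A$ is always symmetric with nonnegative entries, and $N\ge2$. The first three results concern the Euclidean mirror map on $\R^d$ and coercive convex objectives with Lipschitz gradient.
\begin{itemize}
\item For every network and every dimension,
\[
R(f,A)\le\psi\big(R(f,0)\big)\le R(f,0)+\tfrac13 .
\]
Every point of the graph of $\psi$ is approached when $N$ and $d$ are large (Propositions \ref{prop:general} and \ref{prop:examples}).
\item The price of mean-field interaction, $A_{ij}=\theta/N$, equals $c_N$ for every $N$ and every $\theta>0$. The price of any connected network is at least $c_N$ (Propositions \ref{prop:mf} and \ref{prop:examples}). Hence the design of $A$ cannot remove it.
\item On every connected network and for all large $d$, some objective has $R(f,0)\le e^{-d/200}$ and $R(f,A)\ge1/100$. The same separation holds for the loss at the particle average (Proposition \ref{prop:examples}).
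\item For the entropic mirror map on the simplex and Lipschitz convex objectives, the price of every connected network equals $1$. Interaction can also destroy exact convergence of the time average (Proposition \ref{prop:entropy}).
\end{itemize}

Section \ref{sec:background} fixes the assumptions and recalls the tools. Section \ref{sec:upper} proves the upper bounds and Section \ref{sec:examples} constructs the examples. We conclude in Section \ref{sec:concl}. Two auxiliary lemmas are proved in the Appendix.

\subsubsection{Notation}

The Euclidean norm is $|\cdot|$, and $\mathbf 1$ is a vector of ones. We write $Y\sim e^{-V}$ if $Y$ has density proportional to $e^{-V}$. For random vectors, $\Cov(X,Y)=\E\langle X-\E X,Y-\E Y\rangle$ and $\Var X=\Cov(X,X)$ are scalars. The graph Laplacian is $L=\mathrm{Diag}(A\mathbf 1)-A$, and $\cL=L\otimes I$ acts on stacked vectors $\mathbf x=(x^1,\dots,x^N)$. A function $V$ is \emph{regular} if it is $C^\infty$ and $cI\preceq\nabla^2V\preceq CI$ for some $0<c\le C<\infty$.

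\section{Background}\label{sec:background}

\subsection{Preliminaries}

\begin{assumption}\label{ass:A}
$N\ge2$, and $A$ is symmetric with nonnegative entries.
\end{assumption}
This holds throughout. It covers symmetric doubly stochastic matrices and their positive multiples. We call $A$ connected if the graph of its positive entries is connected. A linear change of time replaces $(f,A,\sigma)$ by $(2f/\sigma^2,2A/\sigma^2,\sqrt2)$ and preserves $R$. We therefore take $\sigma^2=2$ from now on. We consider two geometries.

\begin{assumption}[Euclidean case]\label{ass:euc}
$\mathcal X=\R^d$ and $\Phi(x)=\frac12|x|^2$. The function $f$ is convex, has a Lipschitz gradient, and tends to $\infty$ as $|x|\to\infty$.
\end{assumption}
Here $\|\Delta\Phi^*\|_\infty=d$, and \eqref{eq:ismd} is ergodic with invariant law
\[
\eta_A\propto\exp\big(-F(\mathbf x)-\tfrac12\mathbf x^T\cL\mathbf x\big),\qquad F(\mathbf x)=\sum_if(x^i).
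\]
Almost surely, then, $R(f,A)=(\eta_A(F)-\min F)/(Nd)$. This quantity does not change if $f$ is translated. We also define the loss at the particle average $\bar x=\frac1N\sum_ix^i$ by
\[
\bar R(f,A)=\tfrac1d\big(\eta_A(f(\bar x))-\min f\big).
\]
Jensen's inequality gives $\bar R\le R$.

\begin{assumption}[Entropic case]\label{ass:ent}
$\mathcal X$ is the probability simplex in $\R^d$ and $\Phi^*(z)=\log\sum_le^{z_l}$. The function $f$ is convex and Lipschitz on $\mathcal X$ and differentiable in its relative interior, and $\nabla f\circ\nabla\Phi^*$ is Lipschitz.
\end{assumption}
Here $\Delta\Phi^*(z)=1-|x|^2$, so $\|\Delta\Phi^*\|_\infty=1-1/d$. The usual arguments for one run show that interaction does not raise the worst-case floor.

\begin{lemma}[The worst-case floor]\label{lem:floor}
Under Assumption \ref{ass:euc} or \ref{ass:ent}, $R(f,A)\le1$ almost surely. Under Assumption \ref{ass:euc}, with $Y\sim\eta_A$,
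\begin{equation}\label{eq:p}
R(f,A)\le p:=1-\frac{\Cov(\cL Y,Y)}{Nd}.
\end{equation}
\end{lemma}
\begin{proof}
Let $x^*$ minimize $f$ and put $\mathbf x^*=(x^*,\dots,x^*)$, so that $\cL\mathbf x^*=0$. In the Euclidean case, convexity and integration by parts give
\[
\E F(Y)-\min F\le\E\langle\nabla F(Y),Y-\mathbf x^*\rangle=Nd-\E\langle\cL Y,Y\rangle\le Nd\,p .
\]
In the entropic case, apply It\^o's formula to $\sum_i(\Phi^*(z^i)-\langle x^*,z^i\rangle)\ge0$. The drift is at most
\[
-\sum_i\big(f(x^i)-f(x^*)\big)-\frac12\sum_{i,j}A_{ij}\langle z^i-z^j,x^i-x^j\rangle+N\|\Delta\Phi^*\|_\infty .
\]
The double sum is nonnegative because $\nabla\Phi^*$ is monotone. The martingale part has a bounded integrand, so it is $o(T)$. Integrate and divide by $T$.
\end{proof}

\subsection{Optimal transport between log-concave measures}\label{sec:ot}

Let $V$ and $W$ be regular on $\R^n$. The Brenier map $\mathsf T$ is the gradient of a convex function that sends $Y\sim e^{-V}$ to $X=\mathsf T(Y)\sim e^{-W}$. Its inverse is the Brenier map in the opposite direction. Put $H=D\mathsf T(Y)$. We use the following known facts.

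\begin{theorem}[Caffarelli, Kolesnikov]\label{thm:ot}
For regular $V$ and $W$:
\begin{enumerate}
\item[(a)] $\mathsf T$ is a smooth diffeomorphism, and the symmetric matrix $D\mathsf T$ lies between two positive multiples of $I$ \textup{(\cite{Caf}; see also \cite[proof of Theorem 3.1]{K1})}.
\item[(b)] The Bakry--\'Emery tensor of the metric $D\mathsf T$ with the measure $e^{-V}$ is at least $\frac12\big(\nabla^2V(Y)+H\,\nabla^2W(X)\,H\big)$ \textup{\cite[Theorem 4.3]{K2}}.
\item[(c)] $\E|\nabla V(Y)|^2\ge\E\tr\big(\nabla^2W(X)H^2\big)$ \textup{\cite[identity (9) and proof of Theorem 3.1]{K1}}.
\end{enumerate}
\end{theorem}

Suppose that $\nabla^2V\succeq I$ and $\nabla^2W\succeq r^2I$ with $r>0$. The metric in (b) is complete by (a), and its tensor is at least $\frac12(I+r^2H^2)\succeq rH$. The Bakry--\'Emery theorem \cite[Proposition 4.8.1]{BGL} then gives, for smooth Lipschitz $u$,
\begin{equation}\label{eq:poincare}
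r\Var u(Y)\le\E\langle H^{-1}\nabla u(Y),\nabla u(Y)\rangle .
\end{equation}
We will also use Brenier maps between conditional laws. They depend measurably on the conditioning variable, by uniqueness and stability of optimal plans.

\section{Bounding the price of interaction}\label{sec:upper}

This section treats the Euclidean case. It suffices to prove the bounds for regular $f$. Indeed, convolving $f$ with an even mollifier of width $\varepsilon$ and adding $\varepsilon|x|^2$ gives regular functions $f_\varepsilon\ge f$ that converge to $f$ locally uniformly. Since $f$ grows at least linearly, dominated convergence gives $R(f_\varepsilon,A)\to R(f,A)$. After a translation we may also assume that the law $e^{-f}$ has mean zero.

\subsection{A useful comparison}

For functions $F,G$ on $\R^n$ and a pair of random vectors $(Y,X)$, define
\[
S=\Cov(\nabla F(Y),X)+\Cov(\nabla G(X),Y).
\]
Below, $Y$ describes the interacting system and $X$ is a rescaled sample of the independent one. Convexity bounds $S$ from above for every coupling.

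\begin{lemma}[Upper bound on $S$]\label{lem:convex}
Let $F$ be regular, $s>0$ and $G=F(s\,\cdot)$. Let $X\sim e^{-G}$ have mean zero, let $Y$ be square integrable, and put $n\delta=\E F(Y)-\E F(sX)$. Then
\[
S\le\frac{\E\langle\nabla F(Y),Y\rangle-n\delta}{s}+sn(1+\delta).
\]
\end{lemma}
\begin{proof}
Both $X$ and $\nabla G(X)$ have mean zero, and $\E\langle\nabla G(X),X\rangle=n$. By convexity,
\begin{align*}
n\delta&\le\E\langle\nabla F(Y),Y-sX\rangle=\E\langle\nabla F(Y),Y\rangle-s\Cov(\nabla F(Y),X),\\
n\delta&\ge\E\langle\nabla F(sX),Y-sX\rangle=s^{-1}\Cov(\nabla G(X),Y)-n .
\end{align*}
Solve for the two covariances and add.
\end{proof}

To bound $S$ from below we need a good coupling. The next lemma, proved in Appendix \ref{app:A}, supplies the building blocks. Its first part uses lower bounds on the Hessians and its second part uses upper bounds.

\begin{lemma}[Two transport inequalities]\label{lem:transport}
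Let $\tau\in[0,1]$ and $r=\sqrt{1+\tau^2}-\tau$. Let $V,W$ be regular on $\R^n$, and couple $Y\sim e^{-V}$ and $X\sim e^{-W}$ by the Brenier map.
\begin{enumerate}
\item[(i)] If $V=F+\frac12|\cdot-a|^2$ and $W=G+\frac{r^2}2|\cdot-b|^2$ with $F,G$ convex and $a,b\in\R^n$, then
\[
S\ge2n-(1+\tau)\Var Y-(1-\tau)r^2\Var X .
\]
\item[(ii)] If $\nabla^2V\preceq I$ and $\nabla^2W\preceq r^2I$, then
\begin{multline*}
\Cov(\nabla V(Y),X)+\Cov(\nabla W(X),Y)-(1+r^{-2})\Cov(\nabla V(Y),\nabla W(X))\\
\ge2n-(1-\tau)\,\E\Delta V(Y)-(1+\tau)\,r^{-2}\,\E\Delta W(X).
\end{multline*}
\end{enumerate}
\end{lemma}

\subsection{A general bound}

\begin{proposition}[The loss of ISMD on an arbitrary network]\label{prop:general}
Let Assumptions \ref{ass:A} and \ref{ass:euc} hold. Then $R(f,A)\le\psi(R(f,0))\le R(f,0)+\frac13$.
\end{proposition}
\begin{proof}
Write $R_A=R(f,A)$, $R_0=R(f,0)$, $\delta=R_A-R_0$ and $n=Nd$. Fix $s>0$ and let $G=F(s\,\cdot)$. We first show that for every positive definite $M$ there is a coupling of $Y\sim e^{-F(y)-y^TMy/2}$ and $X\sim e^{-G}$ with
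\begin{equation}\label{eq:key}
S\ge2n-2\Cov(MY,Y).
\end{equation}
This claim uses only that $F$ and $G$ are regular. Both sides are unchanged when $X,Y$ are replaced by $M^{1/2}X,M^{1/2}Y$, the functions $F,G$ are composed with $M^{-1/2}$, and $M$ is replaced by $I$. So assume $M=I$.

Take $\tau=1$, so that $r=\sqrt2-1$. Let $U=X+\xi/r$, where $\xi$ is an independent standard Gaussian vector. Given $U$, the vector $X$ has potential $G+\frac{r^2}2|\cdot-U|^2$. Let $Y$ be its image under the Brenier map from this conditional law to $e^{-F-|\cdot|^2/2}$. Then $Y$ is independent of $U$. The conditional means of $Y$ and $\nabla F(Y)$ are therefore constant, and $S$ is the expectation of its conditional version. Lemma \ref{lem:transport}(i) gives \eqref{eq:key}.

Now take $M=\cL+\varepsilon I$. Integration by parts gives
\[
\E\langle\nabla F(Y),Y\rangle=n-\E\langle MY,Y\rangle\le n-\Cov(MY,Y).
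\]
Moreover $sX\sim\eta_0$. We combine \eqref{eq:key} with Lemma \ref{lem:convex}. The resulting inequality involves only the marginal laws, so we may let $\varepsilon\to0$ by dominated convergence. With $p$ as in \eqref{eq:p}, we obtain
\begin{equation}\label{eq:master}
\frac{p-\delta}s+s(1+\delta)\ge2p\qquad\text{for all }s>0 .
\end{equation}
The choice $s=1/2$ gives $\delta\le1/3$. This settles the case $R_0\le1/3$.

Let $R_0\ge1/3$. The function $\psi$ is concave and increasing, and $\psi(\rho)\le\rho+1/3$. If $R_A+R_0<1$, then $R_A<2/3\le\psi(R_0)$. Otherwise $(1+\delta)/2\le R_A\le p$. By Lemma \ref{lem:floor} both $p-\delta$ and $1+\delta$ are nonnegative, so minimizing \eqref{eq:master} over $s$ gives $p^2\le(p-\delta)(1+\delta)$. The function $x\mapsto x^2-(x-\delta)(1+\delta)$ increases for $x\ge(1+\delta)/2$, so it is also nonpositive at $R_A$. This says that
\begin{equation}\label{eq:ellipse}
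R_A^2-R_0R_A+R_0^2\le R_0 ,
\end{equation}
and hence $R_A\le\psi(R_0)$.
\end{proof}

\subsection{Mean-field interaction}\label{sec:mf}

In the last proof the observation $U$ was independent of the interacting system. In the mean-field case the particles are independent given a central variable. Coupling $U$ with that variable recovers the exact dependence on $N$.

\begin{proposition}[The loss of ISMD with mean-field interaction]\label{prop:mf}
Let Assumption \ref{ass:euc} hold and let $A_{ij}=\theta/N$ with $\theta>0$. Then $R(f,A)\le R(f,0)+c_N$.
\end{proposition}
\begin{proof}
Replacing $f$ by $f(\cdot/\sqrt\theta)$, we may take $\theta=1$. Set
\[
\omega=N^{-1/2},\qquad \tau=\frac{1-\omega}{1+\omega},\qquad r=\sqrt{1+\tau^2}-\tau,\qquad s=\frac{1+\omega}2,\qquad G=f(s\,\cdot),
\]
and define
\[
\phi(z)=-\log\int e^{-f(y)-\frac12|y-z|^2}dy,\qquad\chi(u)=-\log\int e^{-G(x)-\frac{r^2}2|x-u|^2}dx .
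\]
We have $\mathbf x^T\cL\mathbf x=\sum_i|x^i-\bar x|^2$, so $e^{-\mathbf x^T\cL\mathbf x/2}$ is a constant multiple of $\int e^{-\sum_i|x^i-z|^2/2}dz$. One particle $Y$ of $\eta_A$ can thus be sampled by drawing $Z\sim e^{-N\phi}$ and then $Y\sim e^{-f-|\cdot-Z|^2/2}$. In the same way, $X\sim e^{-G}$ can be sampled by drawing $U\sim e^{-\chi}$ and then $X\sim e^{-G-r^2|\cdot-U|^2/2}$. Differentiation under the integral and integration by parts give
\begin{align*}
\E[\nabla f(Y)\mid Z]&=\nabla\phi(Z),&\E[Y\mid Z]&=Z-\nabla\phi(Z),&\nabla^2\phi(Z)&=I-\Sigma_Y,\\
\E[\nabla G(X)\mid U]&=\nabla\chi(U),&\E[X\mid U]&=U-r^{-2}\nabla\chi(U),&\nabla^2\chi(U)&=r^2(I-r^2\Sigma_X),
\end{align*}
where $\Sigma_Y$ and $\Sigma_X$ are the conditional covariance matrices. By the Brascamp--Lieb inequality, $\Sigma_Y\preceq(1+c)^{-1}I$ and $\Sigma_X\preceq(r^2+c)^{-1}I$ for some $c>0$. Hence $\phi$ and $\chi$ are regular.

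The vector $\tilde Z=Z/\omega$ has potential $V=N\phi(\omega\,\cdot)$. It satisfies $\omega\nabla V(\tilde Z)=\nabla\phi(Z)$ and $\nabla^2V(\tilde Z)=\nabla^2\phi(Z)\preceq I$. With $\alpha=\E\tr\Sigma_Y$ and $\alpha'=r^2\E\tr\Sigma_X$, we have
\[
\E|\nabla V(\tilde Z)|^2=\E\Delta V(\tilde Z)=d-\alpha,\qquad r^{-2}\E\Delta\chi(U)=d-\alpha' .
\]

Couple $\tilde Z$ and $U$ by the Brenier map. Given $(Z,U)$, couple $Y$ and $X$ by the Brenier map between their conditional laws. Let $S$ be formed with $f$ and $G$, and split it by the law of total covariance. By Lemma \ref{lem:transport}(i), the expected conditional covariances contribute at least
\[
2d-(1+\tau)\alpha-(1-\tau)\alpha' .
\]
The covariances of the conditional means contribute
\[
\omega\Big[\Cov(\nabla V(\tilde Z),U)+\Cov(\nabla\chi(U),\tilde Z)-(1+r^{-2})\Cov(\nabla V(\tilde Z),\nabla\chi(U))\Big].
\]
By Lemma \ref{lem:transport}(ii) this is at least $\omega[(1-\tau)\alpha+(1+\tau)\alpha']$. Since $1-\tau=\omega(1+\tau)$, the terms in $\alpha'$ cancel, and
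\[
S\ge2d-2(1-\omega)\alpha .
\]

Conditional integration by parts gives $\Cov(\nabla f(Y),Y\mid Z)=d-\tr\Sigma_Y$. Therefore
\[
\E\langle\nabla f(Y),Y\rangle=d-\alpha+\omega^2\,\E\langle\nabla V(\tilde Z),\tilde Z-\nabla V(\tilde Z)\rangle=d-(1-\omega^2)\alpha .
\]
Apply Lemma \ref{lem:convex} to $f$, with $n=d$. By exchangeability, its $\delta$ equals $R(f,A)-R(f,0)$. Since $(1-\omega^2)/s=2(1-\omega)$, the terms in $\alpha$ cancel as well. What remains is $2\le(1-\delta)/s+s(1+\delta)$, that is,
\[
\delta\le\frac{1-s}{1+s}=\frac{1-\omega}{3+\omega}=c_N .\qedhere
\]
\end{proof}

\section{Extremal examples}\label{sec:examples}

\subsection{The Euclidean mirror map}

The objectives confine the particles to a simplex with $m$ very long and $k$ very short directions. The interaction locks the long coordinates together and has almost no effect on the short ones. The volume available in the short directions is then counted $N$ times, and the volume in the long directions only once. This pushes the particles to the part of the simplex where the short cross-section is largest, and we put the loss there. The following lemma, proved in Appendix \ref{app:B}, makes this precise.

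\begin{lemma}[A two-scale limit]\label{lem:twoscale}
Let $A$ be connected and $d=m+k$ with $m,k\ge1$. Let $\ell(h)=\gamma(h-h_*)_+$ with $\gamma>0$ and $h_*\in[0,1)$. For $j\ge1$, let $\pi_j$ be the law on $[0,1]$ with density proportional to
\[
(1-h)^{m-1}\big(h^ke^{-d\,\ell(h)}\big)^j .
\]
There is a sequence of Lipschitz functions $f$ satisfying Assumption \ref{ass:euc} along which $R(f,0)\to\pi_1(\ell)$, while $R(f,A)$ and $\bar R(f,A)$ both tend to $\pi_N(\ell)$.
\end{lemma}

\begin{proposition}[Sharpness of the Euclidean bounds]\label{prop:examples}
Let $A$ be connected and satisfy Assumption \ref{ass:A}, and let $\varepsilon>0$. Each of the following holds, in every sufficiently large dimension $d$, for some Lipschitz $f$ satisfying Assumption \ref{ass:euc}.
\begin{enumerate}
\item[(i)] $R(f,0)\le\varepsilon$ and $R(f,A)\ge\bar R(f,A)\ge c_N-\varepsilon$.
\item[(ii)] $R(f,0)\le e^{-d/200}$ and $R(f,A)\ge\bar R(f,A)\ge1/100$.
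\item[(iii)] $|R(f,0)-\rho|\le\varepsilon$ and $|R(f,A)-\psi(\rho)|\le\varepsilon$, for any given $\rho\in[0,1]$, provided that $N\ge N_0(\rho,\varepsilon)$.
\end{enumerate}
\end{proposition}
\begin{proof}
Fix $p\in(0,1)$, take $k=\lfloor pd\rfloor$ in Lemma \ref{lem:twoscale}, and let $d\to\infty$. By Laplace's method, $\pi_j$ concentrates at the maximizer $h_j$ of the strictly concave function
\[
I_j(h)=p\log h+\frac{1-p}j\log(1-h)-\ell(h).
\]
Thus $\pi_j(\ell)\to\ell(h_j)$. For $h\ge h_*$ the right derivative is
\[
I_j'(h)=\frac ph-\frac{1-p}{j(1-h)}-\gamma .
\]

(i) With $\omega=N^{-1/2}$, take $p=\frac{2+\omega}{3+\omega}$, $\gamma=\frac{2(1+\omega)}{3+\omega}$ and $h_*=\frac12$. Then $I_1'(\frac12)=0$ and $I_N'(\frac1{1+\omega})=0$. Hence $\ell(h_1)=0$ and
\[
\ell(h_N)=\gamma\,\frac{1-\omega}{2(1+\omega)}=c_N .
\]

(ii) Take $p=\frac12$, $\gamma=\frac5{24}$ and $h_*=\frac{11}{20}$. Since $I_N'(\frac35)\ge I_2'(\frac35)=0$, we have $h_N\ge\frac35$ and $\ell(h_N)\ge\frac1{96}$. On the other hand $h_1=\frac12$ and $I_1(h_*)-I_1(h_1)=\frac12\log0.99$. So $\pi_1(\ell)\le\pi_1([h_*,1])\le0.99^{d/2}e^{o(d)}$, and $\frac12\log0.99<-\frac1{200}$.

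(iii) For $a\in[\frac12,1)$, take $p=\gamma=a/(1-a+a^2)$ and $h_*\in[0,a]$. Then $h_1=a$, and $h_N\to1$ as $N\to\infty$. The pair $(\ell(h_1),\ell(h_N))$ therefore tends to $(p(a-h_*),p(1-h_*))$. For $a=\frac12$ and $h_*\in[0,\frac12]$, these limits are the points $(\rho,\rho+\frac13)$ with $0\le\rho\le\frac13$. For $h_*=0$ they are the points $(a^2,a)/(1-a+a^2)$. These give equality in \eqref{eq:ellipse} and trace the graph of $\psi$ over $[\frac13,1)$. The case $\rho=1$ follows by continuity of $\psi$.
\end{proof}

Together with Section \ref{sec:upper}, part (i) shows that the Euclidean price of every connected network lies in $[c_N,\frac13]$, and that it equals $c_N$ for mean-field interaction.

\subsubsection{A comparison with averaging}

One of the alternatives to interaction considered in \cite{BKPP} is to average independent runs. Its loss is $\bar R(f,0)\le R(f,0)$. By part (ii), averaging the interacting particles can be worse than this by a factor exponential in $d$, already for $N=2$. In particular, no bound of the form $R(f,A)\le K\,R(f,0)$ or $\bar R(f,A)\le K\,\bar R(f,0)$ holds for all $f$ with $K$ polynomial in $d$.

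\subsection{The entropic mirror map}

The constant $1/3$ does not extend to other mirror maps. On the simplex we let two groups of coordinates compete. Fluctuations inside a group increase the growth rate of its mass. Interaction damps the fluctuations of the group that supports the minimizer, and so hands the advantage to the other group.

\begin{proposition}[Interaction can select the wrong face]\label{prop:entropy}
Let $A$ be connected and satisfy Assumption \ref{ass:A}, and let $\varepsilon\in(0,1)$. For every $d=k+2$ with $k\ge4/\varepsilon$ there is an $f$ satisfying Assumption \ref{ass:ent}, with unique minimizer $x^*=(\frac12,\frac12,0,\dots,0)$, such that the following holds almost surely, for every initial condition $\mathbf z_0$ and every $i$.
\begin{enumerate}
\item[(i)] Without interaction, $R(f,0)<\varepsilon$ and $\frac1T\int_0^Tx^i_t\,dt\to x^*$.
\item[(ii)] With interaction, $R(f,A)>1-\varepsilon$ and $\frac1T\int_0^Tx^i_t\,dt\to(0,0,\frac1k,\dots,\frac1k)$.
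\end{enumerate}
\end{proposition}
\begin{proof}
Split the coordinates into blocks $b=1,2$ of sizes $k_1=2$ and $k_2=k$. Let $m_b$ be the sum of the coordinates of $x$ in block $b$. Let $y_b$ be that block divided by $m_b$, and put $q_b=|y_b-\mathbf 1/k_b|^2$. For constants $a_b>0$ and $\kappa_b$ to be chosen, define
\[
f(x)=\sum_{b=1}^2m_b\Big(\kappa_b+\frac{a_b}2q_b\Big),
\]
where a term is zero if $m_b=0$. Each term is the perspective of a convex function, so $f$ is convex. Its gradient in block $b$ is
\[
a_b\big(y_b-\mathbf 1/k_b\big)+\Big(\kappa_b-\frac{a_b}2q_b\Big)\mathbf 1 .
\]
This is bounded. It is also Lipschitz in $z$, because $y_b$ is the softmax of block $b$ of $z$. So Assumption \ref{ass:ent} holds, and the two blocks of $\mathbf z$ evolve separately.

\emph{One block.} We drop the index $b$, and write $\hat k$ for the size of the block. Decompose the block of $z^i$ as $w^i+\zeta^i\mathbf 1$ with $w^i\perp\mathbf 1$. On $\mathbf 1^\perp$, the function $\Psi(w)=\log\sum_le^{w_l}$ is strictly convex, coercive and minimal at $0$. It satisfies $\nabla\Psi=y-\mathbf 1/\hat k$ and $\Delta\Psi=1-1/\hat k-q$. Therefore $\mathbf w$ is an autonomous ergodic diffusion, with invariant law proportional to
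\[
\exp\Big(-a\sum_i\Psi(w^i)-\tfrac12\mathbf w^T\cL\mathbf w\Big).
\]
With expectations under this law, put
\[
Q=\frac1N\sum_i\E q^i,\qquad\iota=\frac1{2N}\sum_{i,j}A_{ij}\,\E\langle w^i-w^j,y^i-y^j\rangle .
\]
Integration by parts against the vector field $(\nabla\Psi(w^i))_i$ gives $aQ+\iota=1-1/\hat k-Q$. Hence
\[
\frac a2Q=e-s,\qquad\text{where}\quad e=\frac{a(1-1/\hat k)}{2(a+1)},\quad s=\frac{a\,\iota}{2(a+1)} .
\]
Without interaction $s=0$. For connected $A$ we have $s>0$, by strict convexity of $\Psi$. If $a\to\infty$ with $A$ and $\hat k$ fixed, then $\E|\mathbf w|\to0$ by Laplace's method, and so $s\to0$.

The drift of $\mathbf w$ has mean zero under the invariant law, so the ergodic theorem gives $\mathbf w_t/t\to0$. The process $\zeta^i$ has drift $\frac a2q^i-\kappa-(L\zeta)^i$ and additive noise. The Laplacian terms sum to zero, so the ergodic theorem also gives $\bar\zeta_t/t\to e-s-\kappa$ for the particle average $\bar\zeta$. For connected $A$, the differences $\zeta^i-\bar\zeta$ solve a stable linear SDE with bounded forcing, and they are $o(t)$. Thus $\zeta^i_t/t\to e-s-\kappa$ for every $i$. Without interaction, the same argument applied to one particle gives $\zeta^i_t/t\to e-\kappa$.

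\emph{Choice of constants.} Let $e_b$ and $s_b$ be the values for block $b$ and the given $A$. Take $a_1=\varepsilon$ and $\kappa_1=0$, so that $e_1\le\varepsilon/4$ and $s_1>0$. Next take $a_2$ so large that $s_2<s_1/2$ and $e_2\ge\frac12-\frac\varepsilon4$. Finally set $\kappa_2=e_2-e_1+s_1/2$. Since $\kappa_2>0$, we have $f\ge0$, with equality only at $x^*$. For each particle,
\[
\frac1t\log\frac{m_2}{m_1}=\frac{\zeta_2-\zeta_1+\Psi(w_2)-\Psi(w_1)}t\longrightarrow
\begin{cases}-s_1/2<0&\text{without interaction},\\ s_1/2-s_2>0&\text{with interaction}.\end{cases}
\]
Without interaction $m_1\to1$, and the time average of $f$ tends to $e_1\le\varepsilon/4$. With interaction $m_2\to1$, and the average of $f$ over time and particles tends to
\[
\kappa_2+e_2-s_2>2e_2-e_1\ge1-\tfrac34\varepsilon .
\]
Division by $1-1/d\in[\frac12,1]$ gives the bounds on $R$. The invariant law of a block is unchanged when its coordinates are permuted in all particles simultaneously. Hence $\E y_b^i=\mathbf 1/k_b$, and the ergodic theorem gives the limits of the time averages of $x^i$.
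\end{proof}

By Lemma \ref{lem:floor}, the entropic price of every connected network is therefore exactly $1$.

\subsubsection{On the scope of the examples}

The examples do not contradict the upper bounds of \cite{BKPP}, whose disagreement term grows with the Lipschitz constant of $f$. They show that no choice of symmetric network turns those bounds into a guarantee of improvement. The objectives are badly conditioned and are chosen after $A$ and $\sigma$. They say nothing against tuning the interaction strength to a known objective.

The Euclidean examples are Lipschitz with Lipschitz gradient, as assumed in \cite{BKPP}. In the entropic example the drift of \eqref{eq:ismd} is Lipschitz, but $\nabla f$ is not Lipschitz near $m_b=0$. This can be repaired on a finite horizon. Replacing $m_bq_b$ by $m_b^2q_b/(m_b+\epsilon')$ gives a convex function that is smooth on the closed simplex, and the drifts converge locally uniformly in $z$ as $\epsilon'\downarrow0$. So for a fixed initial condition and each large $T$, a smooth objective satisfies the two loss bounds of Proposition \ref{prop:entropy} for the expected averages over $[0,T]$. We do not claim the almost sure limits for the smoothed objective.

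\section{Conclusion}\label{sec:concl}

Interaction can increase the loss on a convex objective, and the size of the increase depends on the mirror map. In the Euclidean case it is at most one third of the single-run noise floor, and the curve $\psi$ is the optimal comparison over all symmetric networks and dimensions. For mean-field interaction the exact price is $c_N$. With the entropic mirror map and Lipschitz objectives, the price is the whole floor.

For a fixed connected network other than the mean-field one, we have only located the Euclidean price in $[c_N,\frac13]$, an interval of length $O(N^{-1/2})$. It would be interesting to know whether it always equals $c_N$. Directed networks, sharp constants in a fixed dimension, and time discretization were not considered.

\appendix
\section*{Appendix}

\section{Auxiliary results for Section \ref{sec:upper}}\label{app:A}

\begin{proof}[Proof of Lemma \ref{lem:transport}]
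We have $\tau=\frac12(r^{-1}-r)$. With $\beta=r+r^{-1}+2$, this gives
\begin{equation}\label{eq:beta}
1+\tau+r=1-\tau+r^{-1}=\beta/2 .
\end{equation}
By Theorem \ref{thm:ot}(a), the maps $\mathsf T$ and $\mathsf T^{-1}$ are smooth and Lipschitz. Integration by parts under each of the two laws gives
\begin{equation}\label{eq:ibp}
\Cov(\nabla V(Y),X)+\Cov(\nabla W(X),Y)=2n+D,\qquad D:=\E\tr(H+H^{-1}-2I).
\end{equation}

(i) Apply \eqref{eq:poincare} to each coordinate of $\mathsf T(y)-y$ and sum. This gives
\[
r\Var(X-Y)\le\E\tr\big(H^{-1}(H-I)^2\big)=D .
\]
By \eqref{eq:ibp}, $S=2n+D-(1+r^2)\Cov(X,Y)$. The claim follows because, by \eqref{eq:beta},
\[
r\Var(X-Y)-(1+r^2)\Cov(X,Y)+(1+\tau)\Var Y+(1-\tau)r^2\Var X=\frac\beta2\Var(Y-rX)\ge0 .
\]

(ii) Put $P=\nabla^2V(Y)$, $Q=r^{-2}\nabla^2W(X)$ and $K=rH$, so that $0\preceq P,Q\preceq I$. Let $C=\Cov(\nabla V(Y),\nabla W(X))$. In view of \eqref{eq:ibp}, we must show that $D+\mathcal E\ge0$, where
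\[
\mathcal E=(1-\tau)\,\E\tr P+(1+\tau)\,\E\tr Q-(1+r^{-2})\,C .
\]
Integration by parts under either law gives
\[
C=r\,\E\tr(PK^{-1})=r\,\E\tr(QK).
\]
It also gives $\E|\nabla V(Y)|^2=\E\tr P$ and $\E|\nabla W(X)|^2=r^2\E\tr Q$. Theorem \ref{thm:ot}(c), applied to $\mathsf T$ and to $\mathsf T^{-1}$, therefore yields
\[
\E\tr P\ge\E\tr(QK^2),\qquad\E\tr Q\ge\E\tr(PK^{-2}).
\]
For $\lambda>0$ define
\[
g(\lambda)=(1-\tau)\lambda+\frac{1+\tau}\lambda-r-\frac1r,\qquad
\mu(\lambda)=\frac12\Big(\lambda+\frac1\lambda\Big),\qquad
\nu(\lambda)=\frac\lambda r+\frac r\lambda-2 .
\]
Then $D=\E\tr\nu(K)$. Since $1\pm\tau\ge0$, we obtain two lower bounds,
\[
\mathcal E\ge\E\tr\big(PK^{-1}g(K)\big),\qquad\mathcal E\ge\E\tr\big(QKg(K)\big).
\]
Evaluate the traces in an orthonormal eigenbasis of $K$, in which the diagonal entries of $P$ and $Q$ lie in $[0,1]$. Averaging the two bounds gives
\[
D+\mathcal E\ge\E\sum_\lambda\big(\nu(\lambda)+\mu(\lambda)\min\{g(\lambda),0\}\big),
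\]
where the sum runs over the eigenvalues of $K$. As $\nu\ge0$, it remains to check that $\nu+\mu g\ge0$. By \eqref{eq:beta} we have $\nu+g=\beta(\mu-1)$. Hence
\[
\nu+\mu g=(\mu-1)(g+\beta)=(\mu-1)\Big((1-\tau)\lambda+\frac{1+\tau}\lambda+2\Big)\ge0 .\qedhere
\]
\end{proof}

\section{Auxiliary results for Section \ref{sec:examples}}\label{app:B}

\begin{proof}[Proof of Lemma \ref{lem:twoscale}]
Write $x=(u,v)\in\R^m\times\R^k$ and $h(u)=1-\sum_lu_l$. Let $g(u,v)=d\,\ell(h(u))$ on the simplex $\{u\ge0,\ v\ge0,\ \sum_lv_l\le h(u)\}$, and let $g=+\infty$ elsewhere. This is a closed convex function with minimum $0$. For $b\ge1$ put
\[
g_b(x)=\min_{x'}\Big\{g(x')+b\big(\sqrt{1+|x-x'|^2}-1\big)\Big\}.
\]
This infimal convolution is convex and $b$-Lipschitz, has a $b$-Lipschitz gradient, and has minimum $0$. It satisfies $g_b(x)\ge|x|-2$, and $g_b\uparrow g$ as $b\to\infty$. We take
\[
f(u,v)=g_b(\varepsilon u,v/\varepsilon),
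\]
and let first $\varepsilon\to0$ and then $b\to\infty$.

Use $(\varepsilon u,v/\varepsilon)$ as new variables, again called $(u,v)$. Write $u^i=\bar u+\varepsilon w^i$ with $\sum_iw^i=0$. In the variables $(\bar u,\mathbf w,\mathbf v)$, the density of $\eta_A$ is proportional to
\[
\exp\Big(-\Gamma-\frac12\mathbf w^T\cL\mathbf w-\frac{\varepsilon^2}2\mathbf v^T\cL\mathbf v\Big),\qquad\Gamma=\sum_ig_b(\bar u+\varepsilon w^i,v^i).
\]
The quantities $d\,R(f,A)$ and $d\,\bar R(f,A)$ are the expectations of $\Gamma/N$ and of $g_b(\bar u,\bar v)\le\Gamma/N$. Since $A$ is connected, $\cL$ is positive definite on $\{\sum_iw^i=0\}$. Uniformly in $b$ and $\varepsilon$, we have
\[
\Gamma\ge\frac N2|\bar u|+\frac12\sum_i|v^i|-2N,\qquad(1+\Gamma)e^{-\Gamma}\le2e^{-\Gamma/2}.
\]
Dominated convergence therefore applies to both limits.

After the first limit, the integral over $\mathbf w$ factors out and cancels. After the second, the remaining density is proportional to $\prod_ie^{-g(\bar u,v^i)}$. On its support both integrands equal $d\,\ell(h(\bar u))$. Given $\bar u$, each $v^i$ ranges over a set of volume $h^k/k!$. The image under $h$ of Lebesgue measure on $\{\bar u\ge0,\ h\ge0\}$ has density proportional to $(1-h)^{m-1}$. So $h$ has law $\pi_N$, and both losses tend to $\pi_N(\ell)$.

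Finally, $R(f,0)$ does not depend on $\varepsilon$. The same computation for one particle shows that it tends to $\pi_1(\ell)$ as $b\to\infty$. A diagonal sequence completes the proof.
\end{proof}

\end{document}
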